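# Policy Iteration for Markov Chains with Interval Uncertainty: Tight Iteration Bounds for Large State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goh, Bayati, Zenios, Singh and Moore compute the extreme values of a discounted Markov chain with row-wise interval uncertainty by a policy iteration method that sorts the states once per iteration. We study how many iterations the method needs to terminate exactly, in the worst case over instances and starting points. Let $N$ be the number of states, $\alpha$ the discount factor, and $H=1/(1-\alpha)$. We prove an upper bound of $(N-1)(1+H\ln 2H)+2$, however many intervals or data sources the model has. We then construct chains that attain this bound up to a constant factor whenever $N\ge H^{1+\eta}$ for a fixed $\eta>0$. In this range none of the three factors can be improved, not even the logarithm. The construction also shows that Scherrer's $O(mH\ln 2H)$ bound for Howard's policy iteration, on Markov decision processes with $m$ actions in total, is tight when $m\ge H^{1+\eta}$.

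## 1 Introduction

Markov models of medical interventions can have thousands of states, and many of their transition probabilities are known only up to intervals. Goh et al. (2018) showed that the best and worst values of such a model can be computed when the uncertainty has a row-wise structure. Their colorectal cancer model was too large to solve as a single convex program, so they used policy iteration. For interval uncertainty, one sort of the current value vector determines the whole update.

The method converged in fewer than ten iterations in their study, but they gave no bound on the number of iterations. The classical bounds for Markov decision processes (MDPs) are of little help. They grow with the number of actions, and one interval row can have exponentially many extreme points. This raises the following question: *How does the number of iterations depend on the size of the chain, the number of uncertain parameters, and the discount factor?*

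### 1.1 Contributions

We answer this question up to a constant factor when the state space is large relative to the effective horizon $H=1/(1-\alpha)$.

First, the method stops after $O(NH\ln 2H)$ iterations (Theorem 1). The number of uncertain parameters plays no role.

Second, and this is our main result, the bound is attained when $N\ge H^{1+\eta}$ for a fixed $\eta>0$ (Theorem 2 and Corollary 1). The examples have one data source per row, and each transition probability is either known or free in $[0,1]$. They use a particular starting point and work for every rule for breaking ties. For smaller $N$ we obtain lower bounds that do not match Theorem 1.

### 1.2 Application to Markov Decision Processes

Our examples are also ordinary MDPs, on which the method coincides with Howard's (1960) policy iteration. For MDPs with $m$ actions in total, Scherrer (2016) proved a bound of $O(mH\ln 2H)$ iterations. We show that this bound has the right order when $m\ge H^{1+\eta}$ (Corollary 2).

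### 1.3 Organization of the Paper

We discuss earlier work in §2 and describe the model and algorithm in §3. The bounds and the construction appear in §4, the consequence for MDPs in §5, and open questions in §6. Proofs are collected in the Appendix.

## 2 Related Literature

Ye (2011) proved that policy iteration is strongly polynomial for a fixed discount factor. Hansen et al. (2013) improved his bound to $O(mH\ln(nH))$ for $n$ states and $m$ actions, and Scherrer (2016) removed $n$ from the logarithm. These proofs combine contraction with the permanent elimination of actions. Our upper bound follows that pattern, but eliminates gaps between consecutive optimal values. There are at most $N-1$ such gaps.

The link between interval uncertainty and rankings of states goes back at least to Givan et al. (2000). Asadi et al. (2026a) proved that policy iteration is strongly polynomial for $L_\infty$ robust MDPs at a fixed discount factor. Asadi et al. (2026b) and Zhong and Ye (2026b) give further strongly polynomial results for robust models. These papers cover models with a decision maker, which we do not consider. We are not aware of an earlier bound for interval chains that is linear in $N$ and independent of the number of data sources.

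Fearnley (2010), building on Friedmann (2009), proved an exponential lower bound for Howard's method. Hollanders et al. (2012) extended it to discount factors that approach one very quickly as the instance grows. Zhong and Ye (2026a) showed that the method is not polynomial even on deterministic MDPs. To our knowledge, no earlier example matches the joint dependence on $m$ and $H$ in Scherrer's bound.

We borrow a central idea from Friedmann and Fearnley: a very good cycle can be kept from closing by repeatedly offering switches with a larger immediate gain. Our construction also uses sets with small pairwise intersections, in the spirit of Nisan and Wigderson (1994). What is new is a way to spend order $H\ln H$ iterations per additional state, by reusing one pool of states at many cost scales.

**Notation**

Vectors and matrices are in bold, and inequalities between vectors hold entry by entry. We write $\Delta_N$ for the set of probability vectors in $\mathbb R^N$ and $\mathbf 1_S$ for the indicator vector of a set $S$. A prime denotes transposition, and $\equiv$ denotes congruence modulo 2.

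## 3 Model

We use the model of Goh et al. (2018), and number their results as in the working-paper version. A chain has $N$ states, a cost vector $\mathbf r$, and a rational discount factor $\alpha\in(0,1)$. Under a transition matrix $\mathbf P$, its value vector is $(\mathbf I-\alpha\mathbf P)^{-1}\mathbf r$. We consider minimization, since maximization follows by negating $\mathbf r$.

### 3.1 Structure of Uncertainty Sets

**Assumption 1** *The uncertainty set $\mathcal P$ consists of the matrices $\sum_{k=1}^K\mathbf u_k\mathbf z_k'$. The vectors $\mathbf u_k\ge\mathbf 0$ are fixed and sum to the all-ones vector. Each $\mathbf z_k$ ranges independently over a nonempty set*
$$\mathcal Z_k=\{\mathbf z\in\Delta_N:\underline{\mathbf z}_k\le\mathbf z\le\overline{\mathbf z}_k\}.$$

The number $K$ is unrestricted, so a row may average any number of data sources. When $K=N$ and the $\mathbf u_k$ are the standard basis vectors, we call the model a *plain interval chain*.

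The operator $T\mathbf v=\mathbf r+\alpha\sum_k\mathbf u_k\min_{\mathbf z\in\mathcal Z_k}\mathbf z'\mathbf v$ is monotone and is an $\alpha$-contraction in the maximum norm. Its fixed point $\mathbf v^*$ is the smallest value vector attainable in $\mathcal P$.

### 3.2 The Algorithm

Given a ranking of the states, set each entry of $\mathbf z_k$ to its lower limit. Then assign the remaining probability in the order of the ranking, filling each entry to its upper limit before moving on. Doing this for all $k$ gives the *greedy matrix* of the ranking. By Proposition 2 of Goh et al., this matrix minimizes every entry of $\mathbf P\mathbf v$ over $\mathcal P$, for every $\mathbf v$ that is nondecreasing along the ranking.

**Algorithm 1** (Goh et al.). Let $\mathbf v^{(0)}$ be the value vector of any matrix in $\mathcal P$. For $t=0,1,\dots$:

1. Rank the states in nondecreasing order of $\mathbf v^{(t)}$, and form the greedy matrix $\mathbf P^{(t)}$.
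2. Compute $\mathbf v^{(t+1)}=(\mathbf I-\alpha\mathbf P^{(t)})^{-1}\mathbf r$.
3. Stop if $\mathbf v^{(t+1)}=\mathbf v^{(t)}$.

Let $I(N,\alpha)$ be the largest number of iterations over all $N$-state models satisfying Assumption 1, all starting matrices, and all ways of breaking ties.

## 4 Analysis

### 4.1 Upper and Lower Bounds

If the current error is smaller than some gap in the sorted vector $\mathbf v^*$, then every state is ranked on the correct side of that gap. The gap then causes no further error in any row. Counting the iterations needed to resolve all gaps gives our first result.

**Theorem 1** *For all $N$ and $\alpha$,*
$$I(N,\alpha)\le (N-1)(1+H\ln 2H)+2 .$$

To state the lower bound, define
$$
\Phi(N,H)=\begin{cases}N^2 & \text{if } N\le H,\\ NH\ln(2N/H) & \text{if } H<N<H^2,\\ NH\ln 2H & \text{if } N\ge H^2.\end{cases}
$$

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For every $N$ and every rational $\alpha\in(0,1)$, there are an $N$-state plain interval chain and a starting matrix from which Algorithm 1 takes at least $c_0\Phi(N,H)$ iterations, however ties are broken. The data are rational, and every interval is a single point or $[0,1]$.*

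If $0<\eta\le1$ and $N\ge H^{1+\eta}$, then $\Phi(N,H)\ge\eta NH\ln 2H$. The two theorems therefore match in this range.

**Corollary 1** *Fix $\eta>0$. Uniformly over all $N$ and $\alpha$ with $N\ge(1-\alpha)^{-1-\eta}$,*
$$I(N,\alpha)=\Theta\!\left(\frac{N}{1-\alpha}\ln\frac{2}{1-\alpha}\right).$$

### 4.2 Formulation as a System of Choices

We describe our examples in a more compact form. A *system with discount $\beta$* is a finite set of variables, each with a finite list of *options*. An option is a nonnegative constant, called its cost, plus a nonnegative linear combination of variables whose coefficients sum to at most $\beta<1$.

A *policy* selects one option for each variable. Setting each variable equal to its selected option gives linear equations with a unique, nonnegative solution. An *update* evaluates every option at this solution, and selects a smallest option for every variable simultaneously. The *size* of a system is the number of variables plus the number of options plus one.

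**Proposition 1** *A system of size at most $N$ with discount $\beta=\alpha^2$ can be represented by an $N$-state plain interval chain in which every interval is a point or $[0,1]$. Started from the matrix of any policy, Algorithm 1 performs updates of the system.*

### 4.3 The Construction

Let $\varepsilon=1-\beta\le1/48$, and put
$$\kappa=1-5\varepsilon,\qquad \lambda=1-6\varepsilon,\qquad \ell_s=3\varepsilon\lambda^{-s},\qquad w_i=\ell_{i+1}-\ell_{i-1}.$$
Note that $\lambda<\kappa<\beta^2$ and $\ell_0<\ell_1<4\varepsilon$. Fix positive integers $n$ and $q$, and an even $L\ge2$ with $\ell_{L+1}\le1$. The run will consist of $n$ *stages* of $L+2$ updates each.

There are two *banks* of *cells*, numbered 0 and 1. Each bank has $L$ layers of $q$ cells. Stage $k\in\{1,\dots,n\}$ is given a *window* $W_k$, consisting of one cell $c(k,i)$ from each layer $i$ of bank $k\bmod 2$. We require that distinct windows share little weight:
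$$
\ell_\sigma+\sum_{\substack{i\equiv\sigma+1\\ c(k,i)=c(k',i)}}w_i\ \le\ 5\varepsilon\qquad\text{for all } k\ne k',\ \sigma\in\{0,1\}. \tag{1}
$$

For a small rational $\omega>0$, define
$$g_k=\omega^{3k},\qquad \tau_k=\frac{2g_{k-1}}{\ell_{L-1}+\ell_L},\qquad \mu_\sigma=\frac{1-\ell_\sigma}{\beta}-\beta\kappa>0 .$$
Table 1 lists the variables and their options. In it, $k$ ranges over stages, $c$ over cells, and $\sigma$ over the two *sides* 0 and 1, with $\bar\sigma=1-\sigma$.

| Variable | Option | Expression |
|---|---|---|
| Hub $x_\sigma$ | close | $\kappa x_{\bar\sigma}$ |
| | stage $k$ | $\beta a_{k,\sigma}$ |
| Gate $a_{k,\sigma}$ | block | $\mu_\sigma\tau_k+\beta x_{\bar\sigma}$ |
| | loop | $\frac1\beta\Big[g_k+(1-\ell_\sigma)x_\sigma-\sum_{i\equiv\sigma+1}w_i\big(x_\sigma-p_{c(k,i),\sigma}/\beta\big)\Big]$ |
| Timer $y_k$ | side $\sigma$ | $4\beta\tau_k+\beta x_\sigma$ |
| | expire | $\omega g_k+\beta y_k$ |
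| Flag $\varphi_k$ | on | $(x_0+x_1)/(2+2\kappa)$ |
| | off | $\beta y_k$ |
| Cell variable $p_{c,\sigma}$ | open | $\beta x_\sigma$ |
| | close | $\kappa p_{c,\bar\sigma}+\omega\big(G_c-\theta_c\,p_{c,\bar\sigma}/\beta\big)$ |

Table 1: Variables and options of the construction.

The *trigger* of a cell $c$ is
$$G_c=\sum_{k:\,c\in W_k}2\varphi_k+\sum_{c'}\frac{p_{c',0}+p_{c',1}}{\beta(1+\kappa)},$$
where $c'$ ranges over the preceding layer of the same bank. The second sum is empty in layer 1. If $G_c$ has $d_c$ summands in all, we set $\theta_c=d_c-\frac12$ in layer 1 and $\theta_c=d_c-\frac32$ in the other layers.

For small $\omega$, Table 1 defines a system with discount $\beta$. In a loop option, the coefficient of $x_\sigma$ telescopes to $(1-\ell_{L+\sigma})/\beta\ge0$, and all coefficients together sum to at most $(1-3\varepsilon)/\beta^2\le\beta$. In a cell's close option, the coefficients are nonnegative and sum to $\kappa+O(\omega)<\beta$. The other options are immediate. The size of the system is $15n+12Lq+5$.

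**Proposition 2** *Suppose that (1) holds and that $\omega$ is sufficiently small. Then there is a starting policy such that, among the first $n(L+2)$ policies generated by updates, consecutive policies have different values. This holds however ties are broken.*

The construction has three parts.

*The hub.* If both hub variables closed, their values would be zero. Instead, each time one of them closes, the other leaves its close option for a slightly better one. At step $s$ of stage $k$, the active loop pays $g_k$ per circuit and loses a fraction $\ell_s$ of its weight, so its value is about $g_k/\ell_s$. One more cell of the window collapses at each step, raising the loss on the opposite side just enough to cause the next switch. Since $\ell_s$ grows by only a factor $1+O(\varepsilon)$ per step, a stage can last order $\varepsilon^{-1}\ln(1/\varepsilon)$ steps.

*The gates.* Later stages are much cheaper, so they must be hidden from the hub. Their gates are drawn to the block option at exactly the moments when the hub could use them. This would fail if many cells of a later window had collapsed. Condition (1) rules that out, and this is what makes the logarithmic factor attainable.

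*The reset.* At the end of a stage the hub's value drops sharply. The collapsed cells are briefly more expensive than the hub, so they reopen and can be used again. Meanwhile the next stage runs on the other bank.

**Remark 1** *Theorem 2 concerns the exact stopping rule of Algorithm 1, and its costs span many orders of magnitude. This is to be expected, since $O(H\ln(1/\delta))$ iterations always reduce the initial error by a factor $\delta$.*

## 5 Application: Howard's Policy Iteration

A system with discount $\beta$ is an MDP with discount factor $\beta$. Its variables are states and its options are actions. The transition probabilities are the coefficients divided by $\beta$, and the remaining probability goes to an absorbing state of cost zero. An update is one iteration of Howard's method.

**Corollary 2** *For every $m$ and every rational $\gamma\in(0,1)$, there is an MDP with discount factor $\gamma$ and at most $m$ actions in total on which Howard's method, from a suitable policy, takes at least $c_0\Phi(m,1/(1-\gamma))$ iterations. Consequently, for fixed $\eta>0$ and $m\ge(1-\gamma)^{-1-\eta}$, its worst-case number of iterations is*
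$$\Theta\!\left(\frac{m}{1-\gamma}\ln\frac{2}{1-\gamma}\right).$$

The upper bound here is Scherrer's (2016). Our examples have $\Theta(m)$ states, and the two hub states have $\Theta(m)$ actions each. We do not claim tightness when every state has a bounded number of actions, or when there are far fewer states than actions.

## 6 Conclusion

For row-wise interval uncertainty with $N\ge H^{1+\eta}$, sorting-based policy iteration takes $\Theta(NH\ln 2H)$ iterations in the worst case. Adding data sources does not increase this order, and no sharper worst-case analysis can reduce it. An explanation of the fast convergence seen in screening models must therefore use further properties of those models or of their starting points.

Our bounds leave a gap when $N$ is comparable to $H$ or smaller. It also remains open whether the lower bound persists when all intervals are narrow.

## References

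Asadi, A., K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, C. Pagano. 2026a. Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs. arXiv:2601.23229.

Asadi, A., K. Chatterjee, A. Montaseri, A. Shafiee. 2026b. On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459.

Fearnley, J. 2010. Exponential lower bounds for policy iteration. *Proc. ICALP*, 551–562.

Friedmann, O. 2009. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *Proc. LICS*, 145–156.

Givan, R., S. Leach, T. Dean. 2000. Bounded-parameter Markov decision processes. *Artif Intell* **122**(1–2) 71–109.

Goh, J., M. Bayati, S. A. Zenios, S. Singh, D. Moore. 2018. Data uncertainty in Markov chains: Application to cost-effectiveness analyses of medical innovations. *Oper Res* **66**(3) 697–715.

Hansen, T. D., P. B. Miltersen, U. Zwick. 2013. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *J ACM* **60**(1) Article 1.

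Hollanders, R., J.-C. Delvenne, R. M. Jungers. 2012. The complexity of policy iteration is exponential for discounted Markov decision processes. *Proc. IEEE CDC*, 5997–6002.

Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

Nisan, N., A. Wigderson. 1994. Hardness vs randomness. *J Comput Syst Sci* **49**(2) 149–167.

Scherrer, B. 2016. Improved and generalized upper bounds on the complexity of policy iteration. *Math Oper Res* **41**(3) 758–774.

Ye, Y. 2011. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math Oper Res* **36**(4) 593–603.

Zhong, H., Y. Ye. 2026a. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.

Zhong, H., Y. Ye. 2026b. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131.

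## Appendix: Proofs

**Proof of Theorem 1.** Let $E_t=\|\mathbf v^{(t)}-\mathbf v^*\|_\infty$. We derive two bounds on $E_{t+1}$ and then count iterations.

Since $\mathbf v^{(t)}$ is the value vector of a feasible matrix, $\mathbf r+\alpha\mathbf P^{(t)}\mathbf v^{(t)}=T\mathbf v^{(t)}\le\mathbf v^{(t)}$. Iterating the monotone map $\mathbf v\mapsto\mathbf r+\alpha\mathbf P^{(t)}\mathbf v$ gives $\mathbf v^*\le\mathbf v^{(t+1)}\le T\mathbf v^{(t)}$. Hence
$$E_{t+1}\le\alpha E_t. \tag{2}$$

Let $b_0<\dots<b_M$ be the distinct entries of $\mathbf v^*$, so that $M\le N-1$. Put $\delta_l=b_l-b_{l-1}$ and $S_l=\{i:v_i^*\ge b_l\}$. Let $\mathbf P^*$ be the greedy matrix of a ranking by $\mathbf v^*$. The vector $\mathbf v^*$ is a constant vector plus $\sum_l\delta_l\mathbf 1_{S_l}$, so
$$\mathbf v^{(t+1)}-\mathbf v^*=\alpha(\mathbf I-\alpha\mathbf P^{(t)})^{-1}\sum_{l=1}^M\delta_l(\mathbf P^{(t)}-\mathbf P^*)\mathbf 1_{S_l}.$$
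Suppose that $\delta_l>E_t$. For $i\in S_l$ and $j\notin S_l$ we have $v^{(t)}_i\ge b_l>b_{l-1}+E_t\ge v^{(t)}_j$. Thus $\mathbf 1_{S_l}$ is nondecreasing along both rankings. Both greedy matrices minimize $\mathbf P\mathbf 1_{S_l}$, and the $l$th term vanishes. Every other term has norm at most $\delta_l$, and $\|(\mathbf I-\alpha\mathbf P^{(t)})^{-1}\|_\infty=H$. Therefore
$$E_{t+1}\le\alpha H\sum_{l:\,\delta_l\le E_t}\delta_l. \tag{3}$$

If $M=0$, then $E_1=0$ and we are done. Otherwise, sort the gaps as $d_1\ge\dots\ge d_M$. Set $d_0=\infty$, $D_j=d_j+\dots+d_M$, $\rho_j=D_j/d_j$ and $\rho_0=1$.

Let $n_j$ count the indices $t$ with $d_j\le E_t<d_{j-1}$. These indices are consecutive. By (2) and (3), the error one step after the first of them is at most $\alpha\min\{d_{j-1},HD_j\}$. Applying (2) to the remaining steps gives
$$n_j\le1+\frac{1}{\ln(1/\alpha)}\ln\frac{\min\{d_{j-1},HD_j\}}{d_j}.$$
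This also holds when $n_j\le1$, because the logarithm is nonnegative.

For $j\ge2$, the inequality $\min\{a,b\}\le2ab/(a+b)$ gives $\min\{d_{j-1},D_j\}\le2d_{j-1}D_j/D_{j-1}$. Hence
$$\frac{\min\{d_{j-1},HD_j\}}{d_j}\le2H\frac{\rho_j}{\rho_{j-1}},$$
and this is also true for $j=1$. The ratios telescope, $\rho_M=1$, and $\ln(1/\alpha)\ge1/H$. It follows that
$$t_0:=\sum_jn_j\le M(1+H\ln2H).$$
Finally $E_{t_0}<d_M$, so (3) gives $E_{t_0+1}=0$. The algorithm stops within $t_0+2$ iterations. $\square$

**Proof of Proposition 1.** Create one state for each variable, one for each option, and an absorbing state of cost zero. A variable's state has cost zero. Its transition intervals are $[0,1]$ for its own option states and $\{0\}$ for all other states.

The state of an option $C+\sum_\xi A_\xi\,\xi$ has cost $C/\alpha$. It moves to the state of variable $\xi$ with known probability $A_\xi/\alpha^2$, and otherwise to the absorbing state. Add isolated absorbing states to bring the total to $N$.

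This option state has value $(C+\sum_\xi A_\xi v_\xi)/\alpha$. A variable's state that moves to it has value $C+\sum_\xi A_\xi v_\xi$, as the system requires. The greedy matrix sends each variable's state to its lowest-ranked option with probability one, which is an update. $\square$

**Proof of Proposition 2.** We describe the policies along the run and show that the description is preserved by updates. Let $1\le j\le n$ and $0\le s\le L+1$, and put $\sigma=s\bmod2$. Call a cell *live* if $p_{c,\sigma}$ uses open, and *dead* if both of its variables use close. A policy has *type $(j,s)$* if it satisfies the following conditions, in which statements about nonexistent stages are void.

* **(T1)** The variable $x_\sigma$ uses stage $j$, and $x_{\bar\sigma}$ uses close.
* **(T2)** Both gates of stage $j$ use loop. For $k>j$, the gate $a_{k,\bar\sigma}$ uses block, except that $a_{j+1,0}$ uses loop when $s=L+1$.
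* **(T3)** The timer $y_j$ uses expire. For $k>j$, the timer $y_k$ uses side $\sigma$, except that $y_{j+1}$ uses expire when $s=L+1$.
* **(T4)** The flag $\varphi_j$ is off, and so is $\varphi_{j-1}$ when $s=0$. All other flags are on.
* **(T5)** The cells $c(j,i)$ with $i\le s$ are dead, and so are the cells of $W_{j-1}$ when $s=0$. All other cells are live.

We claim that an update takes type $(j,s)$ to type $(j,s+1)$ when $s\le L$, and takes type $(j,L+1)$ to type $(j+1,0)$ when $j<n$. Since $L$ is even, the side changes in both cases. Under each type, $x_{\bar\sigma}=\kappa x_\sigma$ and $x_\sigma\ge g_j>0$, so the sign of $x_0-x_1$ alternates. The proposition therefore follows from the claim by starting at any policy of type $(1,0)$.

Fix a policy of type $(j,s)$, and let $h=x_\sigma$. We write $A\approx B$ for $|A-B|=O(\omega)h$, and $A\gg h$ for $h=O(\omega)A$. Implied constants depend only on $\varepsilon,n,L,q$. There are finitely many policies and comparisons, so one sufficiently small $\omega$ serves for all of them.

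*Step 1: Values.* Since $y_j=\omega g_j/\varepsilon$ and $h\ge g_j$, we have $y_j\approx0$ and $\varphi_j\approx0$. A flag that is on has value $h/2$.

When $s=0$ and $j\ge2$, call the bank of stage $j-1$ *stale*. In all other cases call a bank *regular*. In particular, the bank of stage $j$ is regular.

The cell options in a regular bank have no cost. They involve only the hub, cells of that bank, and flags of value at most $h$. Their coefficients sum to less than one, so all cell values in the bank are at most $h$. The term multiplied by $\omega$ in each close option is therefore $\approx0$. Thus, in a regular bank,
$$
\begin{aligned}
&p_{c,\sigma}=\beta h,\quad p_{c,\bar\sigma}\approx\beta\kappa h&&\text{if $c$ is live},\\
&p_{c,\sigma}\approx0,\quad\ \ p_{c,\bar\sigma}\approx0&&\text{if $c$ is dead}.
\end{aligned}\tag{4}
$$
For a dead cell we used $p_{c,\sigma}\approx\kappa p_{c,\bar\sigma}\approx\kappa^2p_{c,\sigma}$.

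Substitute (4) into the loops of stage $j$. The weights of the dead cells telescope, giving
$$\beta a_{j,\sigma}\approx g_j+(1-\ell_s)h,\qquad \beta a_{j,\bar\sigma}\approx g_j+(1-\ell')\kappa h,$$
where $\ell'=\ell_{s+1}$ if $s\le L$, and $\ell'=\ell_L$ if $s=L+1$. Since $h=\beta a_{j,\sigma}$, we obtain
$$g_j\approx\ell_sh,\qquad \beta a_{j,\bar\sigma}\approx\kappa h+(\ell_s-\kappa\ell')h. \tag{5}$$

In particular, $h$ has order $\omega^{3j}$. This has three consequences:

* We have $\omega^2g_k\gg h$ for $k<j$, and $g_k\approx0$ for $k>j$.
* We have $\tau_k\gg h$ for $k\le j$, and $\tau_k\approx0$ for $k\ge j+2$.
* We have $\tau_{j+1}\approx2\ell_sh/(\ell_{L-1}+\ell_L)$.

Hence, for $k>j$,
$$\tau_k>h\ \text{ if }k=j+1\text{ and }s\ge L,\qquad \tau_k<h\ \text{ otherwise}, \tag{6}$$
and $|\tau_k-h|/h$ stays bounded away from zero as $\omega\to0$.

Every option of $y_k$ costs at least $\omega g_k$. If there is a stale bank, then $\varphi_{j-1}\ge\beta\omega g_{j-1}$. Its dead cells lie in $W_{j-1}$, so each of their close options has value at least $2\omega\varphi_{j-1}\gg h$. Its live cells have $p_{c,\sigma}=\beta h$ and $p_{c,\bar\sigma}\ge\beta\kappa h-O(\omega)h$. Thus, in a stale bank, every cell has $p_{c,\sigma}\ge\beta h$, and every summand of every trigger is at least $h-O(\omega)h$.

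For $k>j$, let $\Lambda_k$ be the value of the loop option of $a_{k,\sigma}$. If $k\equiv j$, the dead cells of $W_k$ lie in $W_j$, and (1) applies. If $k\not\equiv j$, every cell of $W_k$ has $p_{c,\sigma}\ge\beta h$, with equality when $s\ge1$. Therefore
$$
\Lambda_k\ge\frac{\kappa h}{\beta},\qquad \Lambda_{j+1}\ge\frac{(1-\ell_\sigma)h}{\beta},\qquad \Lambda_{j+1}\approx\frac{(1-\ell_\sigma)h}{\beta}\ \text{ if }s\ge1. \tag{7}
$$

*Step 2: The hub.* For $k<j$, every option of either gate of stage $k$ has cost $\gg h$. Neither hub variable selects such a stage.

For $x_\sigma$, close has value $\kappa^2h$ and stage $j$ has value $h$. By (7), a stage $k>j$ has value at least $\min\{\beta^2\kappa,\kappa\}h>\kappa^2h$, whichever option its gate uses. So $x_\sigma$ selects close.

For $x_{\bar\sigma}$, close has value $\kappa h$. A stage whose gate uses block has value at least $\beta^2h>\kappa h$. If $s\le L$, then $\ell_s-\kappa\ell_{s+1}=-\varepsilon\ell_{s+1}<0$, so (5) shows that stage $j$ is selected.

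If $s=L+1$, then $\ell_s-\kappa\ell_L>0$, and stage $j$ is worse than close. All cells of $W_{j+1}$ are live, so (4) gives $\beta a_{j+1,0}\approx(1-\ell_0)\kappa h$. Stage $j+1$ is therefore selected. This establishes (T1) for the next policy.

*Step 3: The gates.* The gates of stage $j$ keep loop, because $\tau_j\gg h$. For $k>j$, the block option of $a_{k,\sigma}$ has value $\mu_\sigma\tau_k+\beta\kappa h$. If $k\ge j+2$, this is $\approx\beta\kappa h$, and block is selected by (7).

For $k=j+1$, (7) shows that block minus loop is at most $\mu_\sigma(\tau_{j+1}-h)$, with approximate equality when $s\ge1$. By (6), the gate $a_{j+1,\sigma}$ selects block if $s<L$, and loop if $s\in\{L,L+1\}$.

When $s=L+1$, the gate $a_{j+1,0}$ keeps loop, because its value is $\approx(1-\ell_0)\kappa h/\beta$ while block has value at least $\beta h$. This establishes (T2).

*Step 4: Timers and flags.* If $k\ge j$ and $y_k$ uses expire, then $y_k\approx0$. Its other options have value at least $\beta\kappa h$, so it keeps expire.

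Now let $k>j$ and let $y_k$ use side $\sigma$, so that $y_k=4\beta\tau_k+\beta h$. Side $\bar\sigma$ is strictly better than side $\sigma$. Since $\beta-\kappa=4\varepsilon$, side $\bar\sigma$ minus expire equals
$$4\beta\tau_k+\beta\kappa h-\omega g_k-\beta(4\beta\tau_k+\beta h)\approx4\beta\varepsilon(\tau_k-h).$$
By (6), this timer selects expire if $k=j+1$ and $s=L$, and side $\bar\sigma$ otherwise. This establishes (T3).

The on option of every flag has value $h/2$. The off option of $\varphi_k$ has value $\gg h$ if $k<j$. For $k\ge j$, it has value $\approx0$ if $y_k$ uses expire, and at least $\beta^2h>h/2$ otherwise. So the flags that select off are $\varphi_j$ and, when $s=L+1$, also $\varphi_{j+1}$. This establishes (T4).

*Step 5: The cells.* By Step 1, a dead cell of a regular bank stays dead, and both variables of a dead cell in a stale bank select open.

Let $c$ be live. Then $p_{c,\sigma}=\beta h$ and $x_{\bar\sigma}=\kappa h$ hold exactly. For the variable $p_{c,\bar\sigma}$, close minus open is therefore exactly
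$$\omega(G_c-\theta_ch). \tag{8}$$
If (8) is positive, then $p_{c,\bar\sigma}$ selects open, and $c$ is live under the next policy. By Step 1, this always happens in a stale bank.

In a regular bank, each summand of $G_c$ is $\approx h$, except that it is $\approx0$ if it comes from $\varphi_j$ or from a dead cell. Each layer contains at most one dead cell. By the choice of $\theta_c$, expression (8) is negative exactly when $c\in W_j$ and either $c$ is in layer 1 or the preceding layer has a dead cell. Otherwise it is positive.

The only live cell that meets this condition is $c(j,s+1)$, which exists when $s\le L$. For this cell, $p_{c,\bar\sigma}$ selects close. So does $p_{c,\sigma}$, whose close option has value $\approx\kappa^2\beta h$ and whose open option has value $\beta h$. The cell becomes dead. This establishes (T5) and proves the claim.

Every comparison used above is strict, so the rule for breaking ties does not matter. $\square$

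**Proof of Theorem 2.** Take $\beta=\alpha^2$, so that
$$1/H\le\varepsilon\le2/H. \tag{9}$$
By Proposition 1, it suffices to find a system of size at most $N$ with a sufficiently long run. For $N<60$ the result holds with a small enough $c_0$, so assume $N\ge60$. We distinguish three cases.

*Case 1: $\varepsilon>1/48$.* Here $H<96$, so $\Phi(N,H)=O(N)$. Take $\lfloor(N-1)/3\rfloor$ variables $\xi_1,\xi_2,\dots$. Give $\xi_i$ the two options $\beta^{2i}$ and $\beta\xi_{i-1}$, where $\xi_0$ stands for zero, and start every variable at its constant option. While $\xi_{i-1}=\beta^{2i-2}$, the constant option of $\xi_i$ is strictly better. The variables therefore drop to zero one at a time, which takes $\Omega(N)$ iterations.

In the remaining cases we use Proposition 2 with $n=\lfloor N/30\rfloor$ and $Lq\le N/30$. The size is then at most $N$, and Algorithm 1 performs at least $n(L+2)$ iterations. Put $Q=N/H$ and $B=\min\{H,Q\}$, and let $B_0$ be a sufficiently large absolute constant.

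*Case 2: $\varepsilon\le1/48$ and $B\le B_0$.* Here $\Phi(N,H)=O(N\min\{N,H\})$. Take $q=1$, and let $L$ be the largest even integer not exceeding $\min\{N/30,1/(24\varepsilon)\}$. Then $L\ge2$ and
$$\lambda^{L+1}\ge1-6\varepsilon(L+1)\ge5/8.$$
Hence $\ell_{L+1}\le5\varepsilon$. The left side of (1) is at most $\ell_{L+\sigma}$, so (1) holds. By (9), $n(L+2)=\Omega(N\min\{N,H\})$.

*Case 3: $\varepsilon\le1/48$ and $B>B_0$.* Here $\Phi(N,H)=NH\ln2B$. Put $R=B^{1/4}$, and let $L$ be the largest even integer with $\ell_{L+1}\le R\varepsilon$. We have $6\varepsilon\le\ln(1/\lambda)\le7\varepsilon$. For large $B_0$, this and (9) give $\ell_{L+1}\le1$ and
$$\frac{H\ln B}{60}\le L\le\frac{H\ln B}{24}.$$
Take $q=\lfloor N/(30L)\rfloor$. Since $Q\ge B>B_0$, we have $q\ge\lfloor0.8\,Q/\ln Q\rfloor\ge eQ^{3/4}$.

Choose every cell $c(k,i)$ independently and uniformly from its layer in bank $k\bmod2$. Stages of different parity share no cells. For $k\ne k'$ of the same parity, the sum in (1) has independent terms and mean at most $R\varepsilon/q$. Each term is at most $(1-\lambda^2)\ell_{L+1}\le12R\varepsilon^2$.

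We use the following form of the Chernoff bound. If a sum of independent variables in $[0,w]$ has mean at most $\mu\le a$, then it is at least $a$ with probability at most $(e\mu/a)^{a/w}$. The sum in (1) therefore exceeds $\varepsilon$ with probability at most
$$\left(\frac{eR}{q}\right)^{1/(12R\varepsilon)}\le Q^{-H^{3/4}/48}\le Q^{-2}H^{-2}=N^{-2}.$$
The first inequality uses $R\le Q^{1/4}$, $R\le H^{1/4}$ and (9). The second holds for large $B_0$.

There are fewer than $N^2$ choices of $\{k,k'\}$ and $\sigma$. Hence some choice of windows makes all these sums at most $\varepsilon$. Since $\ell_\sigma<4\varepsilon$, condition (1) holds for that choice. The number of iterations is at least $nL=\Omega(NH\ln2B)$. $\square$

**Proof of Corollary 2.** The construction of the systems in the proof of Theorem 2 uses the relation between $\beta$ and $H$ only through (9). That inequality also holds for $\beta=\gamma$ and $H=1/(1-\gamma)$. Apply the construction with $N=m$, and view the system as an MDP as in §5. It has at most $m$ actions, including that of the absorbing state. This gives the lower bound, and Scherrer's (2016) bound of $O(mH\ln2H)$ iterations gives the matching upper bound. $\square$
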